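\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\operatorname{Cov}}
\newcommand{\V}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\KL}{\operatorname{KL}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Conditional covariance matrices measure the loss in dimension
  reduction for every log-concave design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X\in\R^p$ have an arbitrary log-concave density, and let the
likelihood of a response $Y$ be log-concave in $X$. We prove that the
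squared Hellinger loss of any linear reduction of $X$ is equivalent, up
to universal constants, to a truncated variance of the inverse
regression. We also prove that the mutual information exceeds its
Gaussian formula by at most $C\tr(\Sigma\log(e/\Sigma))$, where
$\Sigma=\C(\E[X|Y])$ for standardized $X$. The slicing theorem gives
only $Cp$. The results need no normality, linearity condition, coverage
condition or smoothness.
\end{abstract}

\section{Introduction}

Consider a regression of $Y$ on $X\in\R^p$. In the model of Li (1991),
\begin{equation}\label{eq:model}
  Y=\phi(v_1^\top X,\dots,v_K^\top X,\epsilon),
\end{equation}
with $\epsilon$ independent of $X$, nothing is lost by projecting $X$
onto the span of the $v_k$. Sliced inverse regression looks for this
span in the matrix
\[
  \Sigma=\C(\E[X|Y]).
\]

Da Veiga, Loubes and Sol\'is (2011) constructed an efficient estimator
of $\Sigma$ for observations with a regular density on a cube. Their
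motivation was that a good knowledge of $\Sigma$ leads to a good
reduction. The present paper is about this implication.

The implication is not automatic. The matrix $\Sigma$ is built from
regressions on the single variable $Y$, while the loss of a reduction
depends on the whole joint law. For instance, $\Sigma$ vanishes when
$Y=X_1^2+\epsilon$ and $X$ is symmetric. It can also point in a wrong
direction. If $X$ is uniform on $[-1,1]^2$ and $Y$ is the sign of
$2X_1+X_2$, the range of $\Sigma$ is spanned by $(11,4)$. The usual
theory assumes these difficulties away through the coverage and
linearity conditions. Even then, it does not say how much is lost when
\eqref{eq:model} holds only approximately.

We show that inverse moments do measure this loss when the design
density and the likelihood are log-concave in $x$. For a subspace $S$,
let $Z$ and $U$ be the projections of $X$ onto $S$ and $S^\perp$, and
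put $d=\E[U|Z,Y]-\E[U|Z]$. Our first result is
\[
  \E\,H^2(P_{Y|X},P_{Y|Z})\asymp
  \E\min\bigl\{1,\;d^\top\C(U|Z,Y)^{-1}d\bigr\},
\]
with absolute constants. The right side involves two conditional
moments given $(Z,Y)$, whatever the value of $p$. Our second result
bounds the mutual information through the spectrum of $\Sigma$.

Li and Dong (2009) and Ma and Zhu (2013) remove the linearity condition
when estimating an exact reduction. Zahm et al.\ (2022) and Baptista et
al.\ (2022) bound the loss of an approximate one by gradients of the
log-likelihood. Aras et al.\ (2019) bound the mutual information by
Fisher information under log-concave priors. These gradient bounds are
one-sided, and are infinite for noiseless labels. The slicing theorem of
Klartag and Lehec (2025), in the entropy form of Bobkov and Madiman
(2011), determines the information from covariances up to an error $Cp$.
That error does not vanish with the dependence.

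For Gaussian designs, Vempala (2010) and Courtade and Fathi (2020) show
that covariances detect the directions on which a log-concave weight
depends. They rely on the fact that such a weight decreases every
variance. This fails for other designs: restricting the square to a thin
diagonal strip doubles a variance. We use a different mechanism, which
averages over the response. Its main external input is the recent
solution of the Kannan--Lov\'asz--Simonovits (KLS) conjecture.

Section \ref{sec:method} presents the averaging principle. Section
\ref{sec:assump} fixes the notation and assumptions, and Section
\ref{sec:loss} states the results. Section \ref{sec:core} gives the
geometric theorem behind the information bound. Proofs and technical
lemmas are in Sections \ref{sec:proofs} and \ref{sec:tech}.

\section{Methodology}\label{sec:method}

Take first $S=\{0\}$ and $\E X=0$. Let $\mu$ and $\pi$ be the laws of
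$X$ and $Y$. Write the law of $X$ given $Y=y$ as $\nu_y=\rho_y\mu$, with
mean $m_y$ and covariance $\Gamma_y$. Here $\rho_y$ is the normalized
likelihood, set to zero outside the interior of the support of $\mu$.
Under the assumptions of Section \ref{sec:assump}, both $\mu$ and
$\rho_y$ are log-concave, and
\begin{equation}\label{eq:unity}
  \int\rho_y(x)\,\pi(dy)\le1\qquad\text{for every }x\in\R^p .
\end{equation}
These are the only properties of the model that we use.

Suppose that $m_Y=0$ almost surely. Two applications of Jensen's
inequality give
\[
  I(X;Y)=\E\log\rho_Y(X)\le\E\log\rho_Y(0)\le\log\E\rho_Y(0)\le0,
\]
so $X$ and $Y$ are independent. This argument is unstable, because
$\rho_y(0)$ may vanish even when $m_y$ is small. To stabilize it, we
replace the point $0$ by a reference law $Q$.

Write $\xi\preceq W$ for the convex order: $\E\Phi(\xi)\le\E\Phi(W)$ for
every lower semicontinuous convex $\Phi:\R^p\to(-\infty,\infty]$. We
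identify random vectors with their laws in this notation and in the
relative entropy $\KL$.

\begin{prop}[Averaging principle]\label{prop:avg}
For a probability measure $Q$ on $\R^p$, set $g_Q(y)=\int\rho_y\,dQ-1$.
Then $\E g_Q(Y)\le0$. Moreover, if $\xi\preceq\nu_y$ has a density, then
\begin{equation}\label{eq:avg}
  \KL(\nu_y\|\mu)\le g_Q(y)+\KL(\xi\|Q).
\end{equation}
\end{prop}

The use of concavity in \eqref{eq:avg} is modeled on the maximum entropy
argument of Cover and Zhang (1994).

It therefore suffices to bound the distance from $\nu_y$ to $\m u$ by a
multiple of $g_Q(y)$ plus a function of $(m_y,\Gamma_y)$, with $Q$ not
depending on $y$. The unknown term $g_Q$ disappears on averaging. For
the Hellinger distance, $Q$ will be the law of $X/8$. For the
information, $Q$ will be a normal law whose covariance is a function of
$\Sigma$.

\section{Main Results}

\subsection{Notations and Assumptions}\label{sec:assump}

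The letters $c,C$ denote positive universal constants. Inequalities
between symmetric matrices are in the sense of quadratic forms. We write
$h$ for differential entropy and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.
A law is \emph{isotropic} if it has mean zero and identity covariance.

\begin{assumption}\label{A1}
The vector $X$ has a log-concave density. We denote by $\Omega$ the
interior of its support.
\end{assumption}

\begin{assumption}\label{A2}
The response takes values in a standard Borel space and has a jointly
measurable conditional density $q(y|x)$ with respect to a
$\sigma$-finite measure. For each $y$, the function $q(y|\cdot)$ is
log-concave on $\Omega$. It may vanish.
\end{assumption}

Assumption \ref{A1} includes the uniform law on any convex body.
Assumption \ref{A2} includes the following models:
\begin{itemize}
\item the multi-index exponential families
  $q(y|x)\propto\exp(\sum_kt_k(y)v_k^\top x)$;
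\item multinomial and ordinal probit models;
\item hazard models $\lambda(y|x)=\lambda_0(y)\exp(\beta(y)^\top x)$;
\item noiseless labels with countably many convex classes.
\end{itemize}

Neither assumption can be dropped. If $X$ is symmetric and $Y$ is binary
with success probability $(1+\eta\cos X_1)/2$, then $\Sigma=0$ for every
$\eta\in(0,1)$. If $X\in\R$ is symmetric, with mass $1-\eta^2$ in
$[-\eta,\eta]$ and the rest near $\pm1/\eta$, its sign carries one bit
while $\Sigma=O(\eta^2)$ and $\Gamma_Y\to1$ as $\eta\to0$.

Let $S$ be a proper subspace of $\R^p$. Define $Z$, $U$ and $d$ as in
the Introduction, and regard covariances of $U$ as operators on
$S^\perp$. Set
\[
  V_S=\C(U|Z),\qquad \Gamma_S=\C(U|Z,Y),\qquad
  \Sigma_S=V_S^{-1/2}\,\E[dd^\top|Z]\,V_S^{-1/2}.
\]
The first two matrices are invertible, and $0\le\Sigma_S\le I$. If
$S=\{0\}$ and $X$ is isotropic, then $\Sigma_S=\Sigma$.

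The two losses of interest are
\[
  \mathcal H(S)=\E\,H^2(P_{Y|X},P_{Y|Z}),\qquad \mathcal I(S)=I(X;Y|Z).
\]
They vanish exactly when $S$ is \emph{sufficient}, that is, when $X$ and
$Y$ are independent given $Z$. We compare them with
\[
  \mathcal D(S)=\E\min\{1,d^\top\Gamma_S^{-1}d\},\qquad
  \mathcal G(S)=\frac12\E\log\frac{\det V_S}{\det\Gamma_S}\in[0,\infty].
\]
For jointly normal variables, $\mathcal G=\mathcal I$. A related
criterion is used by Cook and Forzani (2009). Finally, for $0\le M\le I$
with eigenvalues $\lambda_i$, let
\[
  \mathcal E(M)=\sum_i\lambda_i\log(e/\lambda_i).
\]
This quantity is at most $\rk M$, and at most $\tr M\,\log(ep/\tr M)$.

We use three known facts about log-concave laws.
\begin{itemize}
\item[(F1)] On the line, a log-concave density with standard deviation
  $s$ is at most $1/s$. Each side of its mean has mass at least $1/e$
  (Lov\'asz and Vempala, 2007, Lemmas 5.4 and 5.5).
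\item[(F2)] There is a universal $L_0\ge1$ such that every isotropic
  log-concave density on $\R^k$ is at most $L_0^k$ (Klartag and Lehec,
  2025).
\item[(F3)] There is a universal $C_P$ such that
  $\V_\nu(\varphi)\le C_P\|\C(\nu)\|_{\rm op}\int|\nabla\varphi|^2d\nu$
  for every log-concave $\nu$ and locally Lipschitz $\varphi$.
\end{itemize}
Fact (F3) is the KLS theorem, proved in the preprints of Song and Zhang
(2026) and Balasubramanian and Kasiviswanathan (2026), among others. Our
constants depend at most polynomially on $C_P$. Thus the published bound
$C_P=O(\log p)$ of Klartag (2023) already gives all our results up to
powers of $\log p$.

\subsection{The loss of a reduction and the conditional covariance matrices}
\label{sec:loss}

Assumptions \ref{A1} and \ref{A2} are in force throughout this
subsection.

\begin{thm}[Hellinger loss]\label{thm:H}
For every proper subspace $S$,
\[
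  c\,\mathcal D(S)\le\mathcal H(S)\le C\,\mathcal D(S).
\]
\end{thm}

The next corollary is immediate. It does not require that
\eqref{eq:model} hold for any $K<p$.

\begin{cor}\label{cor:opt}
A subspace $S$ is sufficient if and only if $\E[X|Z,Y]=\E[X|Z]$. If
$S_K$ minimizes $\mathcal D$ among subspaces of dimension $K$, then
\[
  \mathcal H(S_K)\le C\inf_{\dim S=K}\mathcal H(S).
\]
\end{cor}

The Hellinger distance is bounded, so it cannot distinguish degrees of
strong dependence. The next theorem covers that range as well.

\begin{thm}[Information loss]\label{thm:I}
For every proper subspace $S$,
\begin{equation}\label{eq:I1}
  \mathcal I(S)\le\mathcal G(S)+C\,\E\,\mathcal E(\Sigma_S).
\end{equation}
For every $\sigma\in(0,1]$,
\begin{equation}\label{eq:I2}
  \mathcal I(S)\le
  \frac12\E\tr\log_+\bigl(\sigma V_S^{1/2}\Gamma_S^{-1}V_S^{1/2}\bigr)
  +\frac C\sigma\,\E\,\mathcal E(\Sigma_S).
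\end{equation}
Moreover,
\begin{equation}\label{eq:I3}
  \mathcal H(S)\le C\,\E\,\mathcal E(\Sigma_S).
\end{equation}
\end{thm}

For $S=\{0\}$, inequality \eqref{eq:I1} replaces the error $Cp$ of the
slicing theorem by a term that is at most $C\rk\Sigma$ and vanishes with
$\Sigma$. Inequality \eqref{eq:I3} bounds the dependence between $X$ and
$Y$ by the matrix $\Sigma$ alone.

There is a converse, whose proof does not use Assumption \ref{A2}.

\begin{thm}[Lower bound]\label{thm:low}
With $\tau_S=\tr\Sigma_S$, we have
$\mathcal I(S)\ge c\,\E[\tau_S/\log(ep/\tau_S)]$.
\end{thm}

This logarithm is necessary. For a standard exponential $X$ and
$Y=\mathbf 1\{X>r\}$, we have $\Sigma\sim r^2e^{-r}$ and
$I(X;Y)\sim re^{-r}$ as $r\to\infty$. Combining Theorem \ref{thm:low}
with \eqref{eq:I2} gives the following statement.

\begin{cor}\label{cor:trace}
Let $X$ be isotropic and $\tau=\tr\Sigma$. If $\C(X|Y)\ge\sigma I$ almost
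surely, then
\[
  \frac{c\,\tau}{\log(ep/\tau)}\le I(X;Y)\le\frac C\sigma\,\tau\log(ep/\tau).
\]
\end{cor}

The example of the square shows that conditioning on $Z$ is needed in
general. It is not needed to decide sufficiency when the two blocks are
independent.

\begin{cor}\label{cor:indep}
If $Z$ and $U$ are independent, then $S$ is sufficient if and only if it
contains the range of $\Sigma$. In particular, for independent
predictors, $X_i$ can be removed without loss if and only if
$\V(\E[X_i|Y])=0$.
\end{cor}

\section{Gaussian minorants of log-concave laws}\label{sec:core}

To use \eqref{eq:avg} with a normal $Q$, we need a nearly normal vector
below $\nu_y$ in the convex order. It cannot be exactly normal, since
$\nu_y$ may have bounded support. The next theorem shows that the
entropy defect can be made exponentially small, direction by direction.

\begin{thm}\label{thm:core}
There is a universal $c_0>0$ with the following property. Let $W$ be a
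centered log-concave vector in $\R^p$ with $\C(W)\ge I$. Let
$\Theta=\diag(\theta_i)$ with $0<\theta_i\le c_0$. Then there is a
centered $\xi\preceq W$ with $\C(\xi)\le\Theta$ and
\[
  h(\xi)\ge\frac12\log\det(2\pi e\,\Theta)-15\sum_{i=1}^pe^{-c_0/\theta_i}.
\]
\end{thm}

The relation $\xi\preceq W$ implies $h(\xi)\le h(W)$ when $W$ is
log-concave. The case $\Theta=c_0I$ therefore contains the entropy form
of the slicing theorem.

The proof starts from the stochastic localization of Eldan (2013). Eldan
and Lehec (2014) and Bizeul and Klartag (2025) used this process to
compare norms of log-concave and Gaussian vectors. Our first step, and
the proof of Theorem \ref{thm:low}, follow their approach. That step
gives an approximation in $L^2$ only. We turn it into an entropy bound
by adding infinitely many independent stages, each of which absorbs the
error of the previous one.

\section{Conclusion}

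For every log-concave design and likelihood, the first two inverse
moments determine the Hellinger loss of any linear reduction up to
universal constants. They also bound the loss of information. In this
class, an estimate of $\Sigma$ therefore controls the dependence in the
whole joint law.

Two questions remain open. We have not decided whether the logarithm in
$\mathcal E$ can be removed from Theorem \ref{thm:I}. Also, our results
concern population quantities. We have not studied the efficient
estimation of $\mathcal D(S)$ uniformly in $S$.

\section{Appendix}

\subsection{Proofs}\label{sec:proofs}

Given $Z$, the pair $(U,Y)$ satisfies Assumptions \ref{A1} and \ref{A2}.
Also, $\mathcal H(S)=\E H^2(P_{U|Z,Y},P_{U|Z})$, and the quantities in
Theorems \ref{thm:H}--\ref{thm:low} are invariant under invertible
affine maps of $U$. It is thus enough to prove these theorems for
$S=\{0\}$ and isotropic $X$, and then to integrate over $Z$.

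\begin{proof}[\textbf{Proof of Proposition \ref{prop:avg}}]
The first claim follows by integrating \eqref{eq:unity} against $Q$.
The convex function $-\log\rho_y$ agrees almost everywhere with its
lower semicontinuous hull. The convex order and the variational formula
for relative entropy give
\[
  \KL(\nu_y\|\mu)=\int\log\rho_y\,d\nu_y\le\E\log\rho_y(\xi)
  \le\KL(\xi\|Q)+\log\int\rho_y\,dQ .
\]
We conclude with $\log t\le t-1$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:H}}]
Let $Q$ be the law of $X/8$ and
$\Delta_y=\min\{1,m_y^\top\Gamma_y^{-1}m_y\}$. Lemma \ref{lem:dil} in
Section \ref{sec:tech} gives
\[
  c\,\Delta_y\le H^2(\nu_y,\mu)\le C\bigl(g_Q(y)+2400\,\Delta_y\bigr).
\]
Average over $y$ and use $\E g_Q(Y)\le0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:I}}]
Choose coordinates in which $\Sigma=\diag(\lambda_i)$ with
$\lambda_1\le\dots\le\lambda_p$. Put $\theta_i=c_0/\log(e/\lambda_i)$, so
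that $\theta_1\le\dots\le\theta_p\le c_0$. If some eigenvalues vanish,
replace them in this definition by a positive number that tends to zero
at the end. Then
\begin{equation}\label{eq:theta}
  \E\,m_Y^\top\Theta^{-1}m_Y=\mathcal E(\Sigma)/c_0,\qquad
  \varepsilon:=15\sum_ie^{-c_0/\theta_i}\le6\,\mathcal E(\Sigma).
\end{equation}
Let $Q=\mathcal N(0,\sigma\Theta)$.

Fix $y$ and a positive definite matrix $B$ with $\sigma B\le\Gamma_y$.
Write $B=LL^\top$ with $L$ lower triangular. If $X_y\sim\nu_y$, the
vector $W=\sigma^{-1/2}L^{-1}(X_y-m_y)$ has covariance at least $I$.
Take $\xi$ from Theorem \ref{thm:core}, so that
$\xi'=m_y+\sqrt\sigma L\xi\preceq\nu_y$. The ordering of the $\theta_i$
yields
\[
  \tr\bigl(\Theta^{-1}L\,\C(\xi)L^\top\bigr)
  \le\sum_{j\le i}L_{ij}^2\,\theta_j/\theta_i\le\tr B .
\]
We compute $\KL(\xi'\|Q)$ from the entropy and second moments of $\xi'$,
and apply \eqref{eq:avg}. This gives
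\begin{equation}\label{eq:main}
  \KL(\nu_y\|\mu)\le g_Q(y)+\frac{m_y^\top\Theta^{-1}m_y}{2\sigma}
  +\frac12(\tr B-p-\log\det B)+\varepsilon .
\end{equation}

For \eqref{eq:I1}, take $\sigma=1$ and $B=\Gamma_y$. Average
\eqref{eq:main}, using $\E\tr\Gamma_Y\le p$, Proposition \ref{prop:avg}
and \eqref{eq:theta}.

Next take $B=\min(I,\Gamma_y/\sigma)$, defined spectrally. Then
\eqref{eq:main} implies
\begin{equation}\label{eq:floor}
  \KL(\nu_y\|\mu)-\frac12\tr\log_+(\sigma\Gamma_y^{-1})
  \le g_Q(y)+\frac{m_y^\top\Theta^{-1}m_y}{2\sigma}+\varepsilon ,
\end{equation}
and \eqref{eq:I2} follows by averaging.

For \eqref{eq:I3}, take $\sigma=(2\pi e^3L_0^2)^{-1}$. It suffices to
show that the left side of \eqref{eq:floor} is at least
$H^2(\nu_y,\mu)/2$. Let $\gamma_1,\dots,\gamma_k$ be the eigenvalues of
$\Gamma_y$ below $\sigma$. If $k=0$, use $\KL\ge H^2$. Otherwise,
project both laws onto the span of the corresponding eigenvectors. By
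(F2) and the Gaussian upper bound on entropy,
\[
  \KL(\nu_y\|\mu)\ge-\frac12\sum_{i\le k}\log(2\pi e\gamma_i)-k\log L_0
  =\frac12\sum_{i\le k}\log\frac\sigma{\gamma_i}+k .
\]
Since $k\ge1\ge H^2/2$, the proof is complete.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:low}}]
We may assume $\tau=\tr\Sigma>0$. Run the localization of Section
\ref{sec:tech} from $\mu$ up to a time $s\le t_0$. Draw $X$ from the
localized law, and then draw $Y$ given $X$.

Let $N_t$ be the spectral projection of $A_t$ for eigenvalues above $4$.
Operator convexity of the inverse gives
\[
  R_s^{-1}\le s^{-2}\int_0^sA_t\,dt\le\frac4sI+M,\qquad
  M=s^{-2}\int_0^sA_tN_t\,dt .
\]
By Lemma \ref{lem:loc}, $\E\tr M\le6pe^{-t_0/s}/s$. Let $F$ be the
spectral projection of $R_s^{-1}$ for eigenvalues above $8/s$. The last
display implies $\tr(FR_s^{-1})\le2\tr M$.

The localized law is more log-concave than $\mathcal N(0,R_s^{-1})$.
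Conditionally on the localization, the Brascamp--Lieb inequality shows
that $X-a_s$ has covariance at most $R_s^{-1}$ and log-Laplace transform
at most $v^\top R_s^{-1}v/2$. Define
\[
  X'=\int_0^sA_t^{1/2}(I-N_t)\,dB_t+(I-F)(X-a_s).
\]
Since $s\le1$, the preceding bounds give
\[
  \log\E e^{v^\top X'}\le6|v|^2/s,\qquad
  \E|X-X'|^2\le18pe^{-t_0/s}/s .
\]
By data processing and the variational formula for relative entropy,
\[
  I(X;Y)\ge I(X';Y)\ge\frac s{24}\,\E\bigl|\E[X'|Y]\bigr|^2 .
\]
Consequently, $\tau\le48\,I(X;Y)/s+36pe^{-t_0/s}/s$. Choose
$s=t_0/(C\log(ep/\tau))$, with $C$ large enough that the last term is at
most $\tau/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:indep}}]
If $S$ is sufficient, then $U$ is independent of $Y$, and the range of
$\Sigma$ lies in $S$.

Conversely, suppose that $\E[U|Y]$ is constant. Let $f$ be the density
of $Z$, and put $F_{y,u}(z)=\rho_y(z,u)f(z)$. By Pr\'ekopa's theorem,
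the normalized likelihood $u\mapsto\int F_{y,u}$ of the pair $(U,Y)$ is
log-concave. Theorem \ref{thm:H} shows that $U$ and $Y$ are independent.
So, for almost every $y$, we have $\int F_{y,u}=1$ at every $u$ in the
interior of the support of $U$. Together with \eqref{eq:unity}, this
gives $\int F_{y,u}\,\pi(dy)=f$ almost everywhere.

Fix two such points $u_0,u_1$, with midpoint $u$. The functions
$F_{y,u_0}$, $F_{y,u_1}$ and $F_{y,u}$ achieve equality in the
Pr\'ekopa--Leindler inequality and have the same integral. By the
equality case (Dubuc, 1977), there is a vector $b_y$ such that
$F_{y,u_0}=F_{y,u}(\cdot+b_y)$ and $F_{y,u_1}=F_{y,u}(\cdot-b_y)$ almost
everywhere. Hence
\[
  0=\iint|z|^2\,(F_{y,u_0}+F_{y,u_1}-2F_{y,u})\,dz\,\pi(dy)
   =2\int|b_y|^2\,\pi(dy).
\]
Thus $\rho_y(z,u_0)=\rho_y(z,u_1)$ for almost every $(z,y)$, and $S$ is
sufficient.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:core}}]
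\emph{Step 1: approximation in $L^2$.} Let $D=\diag(d_i)$ with
$0<d_i\le t_0$, and put $\eta(D)=\frac32\sum_ie^{-t_0/d_i}$. We
construct $G\sim\mathcal N(0,D)$ and a centered vector $u$ such that
\begin{equation}\label{eq:stage}
\begin{gathered}
  \tfrac12(G-u)\preceq W,\qquad \C(G-u)\le D,\\
  \E\,u^\top D^{-1}u\le\eta(D),\qquad \E\,G^\top D^{-1}u\le\eta(D).
\end{gathered}
\end{equation}

Localize the law of $W$ as in Section \ref{sec:tech}. All time integrals
below are over $[0,t_0]$. Let $P_t$ be the projection onto the
coordinates with $d_i>t$. Let $N_t$ be the spectral projection of
$P_tA_t^{-1}P_t$ for eigenvalues above $4$. Set $M_t=P_t-N_t$ and
$K_t=\frac12A_t^{-1/2}M_t$, so that $K_t^\top K_t\le I$. With an
independent Brownian motion $B'$, the equation
\[
  d\beta_t=K_t^\top dB_t+(I-K_t^\top K_t)^{1/2}dB'_t
\]
defines a standard Brownian motion $\beta$.

Every centered square integrable functional of $\beta$ has the form
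$\Phi=\int\varphi_t^\top d\beta_t$. For such a functional,
\[
  \E[a_{t_0}\Phi]=\E\int A_t^{1/2}K_t\varphi_t\,dt
  =\frac12\E\int M_t\varphi_t\,dt .
\]
Therefore $2\E[a_{t_0}|\beta]=\E[\int M_t\,d\beta_t\,|\,\beta]=G-u$, where
\[
  G=\int P_t\,d\beta_t\sim\mathcal N(0,D),\qquad
  u=\E\Bigl[\int N_t\,d\beta_t\Bigm|\beta\Bigr].
\]
Jensen's inequality gives $\frac12(G-u)\preceq a_{t_0}\preceq W$ and
$\C(G-u)\le\E\int M_t\,dt\le D$.

By the It\^o isometry, the last two expectations in \eqref{eq:stage} are
at most $\E\int\tr(D^{-1}N_t)\,dt$. On the range of $P_t$ we have
$D^{-1}\le t^{-1}I\le t_0t^{-2}I$. Lemma \ref{lem:loc} gives
$\E\rk N_t\le\frac32\rk(P_t)e^{-t_0/t}$. Hence
\[
  \E\int\tr(D^{-1}N_t)\,dt
  \le\frac32\sum_i\int_0^{d_i}\frac{t_0}{t^2}e^{-t_0/t}\,dt=\eta(D).
\]

\emph{Step 2: absorption of the errors.} Put
\[
  \alpha=\sum_{j\ge1}\frac{4^{-j}}{4j},\qquad c_0=\alpha t_0,\qquad
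  D_j=\frac{\Theta}{\alpha j},\qquad \eta_j=\eta(D_j).
\]
Since $c_0/\theta_i\ge1$, summing a geometric series gives
\begin{equation}\label{eq:sum}
  \sum_j\eta_j=\frac32\sum_i\sum_{j\ge1}e^{-jc_0/\theta_i}
  \le3\sum_ie^{-c_0/\theta_i}.
\end{equation}
Let $(G_j,u_j)$ be independent pairs given by Step 1 for $D_j$. With
$u_0=0$, define
\[
  \xi=\frac12\sum_{j\ge1}2^{-j}(G_j-u_j)
     =\frac12\sum_{j\ge1}2^{-j}(G_j-2u_{j-1}).
\]
Both series converge almost surely and in $L^2$.

The first expression is a convex combination of independent vectors that
are below $W$ in the convex order. It shows that $\xi\preceq W$ and
$\C(\xi)\le\Theta$. It also shows that $\E\,\xi^\top\Theta^{-1}\xi$ is a
weighted average of the numbers
$\E|D_j^{-1/2}(G_j-u_j)|^2\ge p-2\eta_j$. Thus
\[
  \E\,\xi^\top\Theta^{-1}\xi\ge p-2\sum_j\eta_j .
\]

In the second expression, $G_j$ is independent of $u_{j-1}$ and of all
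earlier terms. Given these terms, $G_j-2u_{j-1}$ is therefore a mixture
of translates of $G_j$. Moreover,
$\frac12\sum_j2^{-j}G_j\sim\mathcal N(0,\Theta)$. Data processing, the
chain rule and convexity of relative entropy give
\[
  \KL\bigl(\xi\,\|\,\mathcal N(0,\Theta)\bigr)
  \le\sum_{j\ge1}2\,\E\,u_j^\top D_{j+1}^{-1}u_j\le4\sum_j\eta_j .
\]
It follows that
\begin{align*}
  h(\xi)&=\tfrac12\log\det(2\pi\Theta)+\tfrac12\E\,\xi^\top\Theta^{-1}\xi
          -\KL\bigl(\xi\,\|\,\mathcal N(0,\Theta)\bigr)\\
        &\ge\tfrac12\log\det(2\pi e\,\Theta)-5\sum_j\eta_j ,
\end{align*}
and \eqref{eq:sum} ends the proof.
\end{proof}

\subsection{Technical Results}\label{sec:tech}

\begin{lem}[Gain under dilation]\label{lem:dil}
Let $\mu$ be a centered log-concave law with a density. Let
$\nu=\rho\mu$ be a probability measure, with $\rho$ log-concave, mean
$m$ and covariance $\Gamma$. Put $\Delta=\min\{1,m^\top\Gamma^{-1}m\}$
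and $g=\int\rho(x/8)\,\mu(dx)-1$. Then
\[
  c\,\Delta\le H^2(\nu,\mu)\le C\,(g+2400\,\Delta).
\]
\end{lem}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:dil}}]
After a linear change of variables, $\Gamma=I$. Write $H=H(\nu,\mu)$.

\emph{Lower bound.} We may assume $m\ne0$ and $H\le1/4$. Let
$\varphi(x)=m^\top(x-m)/|m|$. Chebyshev's inequality gives
$\nu(|\varphi|\le2)\ge3/4$, and hence $\mu(|\varphi|\le2)\ge1/2$. By
(F1), $\V_\mu(\varphi)\le64$. Chebyshev's inequality under $\mu$ then
gives $\E_\mu\varphi^2\le C$. Therefore
\[
  |m|=\Bigl|\int\varphi\,(\rho-1)\,d\mu\Bigr|
  \le H\sqrt{2\E_\nu\varphi^2+2\E_\mu\varphi^2}\le CH .
\]

\emph{Upper bound.} If $|m|>1/20$, the claim follows from $g\ge-1$ and
$H^2\le2$. So assume $|m|\le1/20$ and $g<\infty$. Let $\mathcal B$ be
the ball of radius $1/20$ about the origin. By (F1), every half-space
that meets $\mathcal B$ has $\nu$-mass at least $1/e-1/10>1/4$. By
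separation, every convex set of $\nu$-mass at least $3/4$ contains
$\mathcal B$. In particular, $\rho>0$ on $\mathcal B$.

Set $w=\log\rho(0)-\log\rho$ and $\bar\mu=\rho(0)\mu$, so that
$\nu=e^{-w}\bar\mu$. The function $w$ is convex and $w(0)=0$. Taking a
subgradient $v$ at the origin, write $w(x)=v^\top x+r(x)$ with $r\ge0$.

\emph{Step 1: $w$ is small under $\nu$.} Define
\[
  \psi(x)=e^{-w(x/8)}-\bigl(1+\tfrac78w(x)\bigr)e^{-w(x)},\qquad
  \Psi=\int\psi\,d\bar\mu ,
\]
where products with $e^{-w}$ are zero when $w=\infty$. Then
\begin{equation}\label{eq:g}
  g=\Psi+\tfrac78\E_\nu r+\tfrac78v^\top m .
\end{equation}
Convexity gives $w(x/8)\le w(x)/8$. Since $e^t-1-t\ge t_+^2/2$, we
obtain
\[
  \psi\ge e^{-w}\bigl(e^{7w/8}-1-\tfrac78w\bigr)
  \ge\tfrac13(v^\top x)_+^2\,e^{-w}\ge0 .
\]
The half-space $\{v^\top x\ge|v|/20\}$ meets $\mathcal B$, so
$\Psi\ge|v|^2/4800$. Hence $|v^\top m|\le\Psi/2+2400|m|^2$, and
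\eqref{eq:g} gives
\[
  \kappa:=g+2400|m|^2\ge\tfrac12\Psi+\tfrac78\E_\nu r\ge0 .
\]
Thus $\Psi$, $|v|^2$ and $\E_\nu r$ are at most $C\kappa$. It follows
that
\begin{equation}\label{eq:w}
  \E_\nu\min(1,w^2)\le C\kappa .
\end{equation}
We may assume that $\kappa$ is below a small universal constant, since
otherwise $H^2\le2\le C\kappa$. Then $\nu(|w|\le1)\ge7/8$. The convex
set $F=\{w\le1\}$ therefore contains $\mathcal B$, and
$7/(8e)\le\bar\mu(F)\le e$.

\emph{Step 2: $\bar\mu$ gives little mass to $F^c$.} For
$x\in2F\setminus F$, we have $w(x/8)\le1/4$ and $w(x)>1$. So
$\psi(x)\ge e^{-1/4}-15/(8e)\ge1/12$, and
\begin{equation}\label{eq:shell}
  \bar\mu(2F\setminus F)\le12\Psi\le C\kappa .
\end{equation}

Put $\delta=\min\{1,\bar\mu(F^c)\}$. By continuity, there is
$t\in[1,\infty]$ with $\bar\mu(tF\setminus F)=\delta$, where
$\infty F=\R^p$. Let $\mu'$ be $\mu$ conditioned on $tF$. This law is
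log-concave, and $\bar\mu(tF)\le4$. For a unit vector $z$, the set
$\{|w|\le1,\ |z^\top(x-m)|\le2\}$ has $\nu$-mass at least $1/2$. Its
$\mu'$-mass is thus at least $1/(8e)$. By (F1), $\C(\mu')\le(32e)^2I$.

Apply (F3) under $\mu'$ to the function
$\min\{1,20\operatorname{dist}(x,F)\}$. Since $F+\mathcal B\subset2F$,
we get $\mu'(F)\,\mu'((2F)^c)\le C\mu'(2F\setminus F)$. As
$\mu'(F)\ge c$, it follows that $\mu'(F^c)\le C\mu'(2F\setminus F)$.
Multiplying by $\bar\mu(tF)$ and using \eqref{eq:shell} gives
$\delta\le C\kappa<1$. Hence $\bar\mu(F^c)\le C\kappa$.

\emph{Step 3: conclusion.} By Step 2 and \eqref{eq:w},
\[
  \int\bigl(\sqrt\rho-\sqrt{\rho(0)}\bigr)^2d\mu
  \le\int_F(1-e^{w/2})^2\,d\nu+\bar\mu(F^c)\le C\kappa .
\]
Since $\sqrt\rho$ has norm one in $L^2(\mu)$, the triangle inequality
gives $H\le2\|\sqrt\rho-\sqrt{\rho(0)}\|_{L^2(\mu)}$. Thus
$H^2\le C\kappa$.
\end{proof}

We finally recall the localization of Eldan (2013). Let $\nu$ be a
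centered log-concave law with a density. There is a process
$(\nu_t)_{t\ge0}$ of log-concave laws, driven by a Brownian motion $B$,
with $\nu_0=\nu$ and $\E\nu_t=\nu$. Its means $a_t$ and positive
definite covariances $A_t$ satisfy
\[
  da_t=A_t^{1/2}dB_t,\qquad
  dA_t=A_t^{1/2}\Bigl(\sum_kT_k\,dB_t^k-I\,dt\Bigr)A_t^{1/2}.
\]
Here $T_k=\int z_k\,zz^\top d\nu_t$ with $z=A_t^{-1/2}(x-a_t)$. The
function $\log(d\nu_t/d\nu)$ is the sum of an affine function and
$-x^\top R_tx/2$, where $R_t=\int_0^tA_s^{-1}ds$.

\begin{lem}[Exceptional eigenvalues]\label{lem:loc}
There is a universal $t_0\in(0,1)$ with the following property. Let
$\omega\in\{-1,1\}$, and assume $A_0^\omega\le I$. Let $P$ be a fixed
orthogonal projection, and let $\ell_i(t)$ be the eigenvalues of
$PA_t^\omega P$. Then, for $0<t\le t_0$,
\[
  \E\sum_i\ell_i(t)\,\mathbf 1\{\ell_i(t)>4\}\le6\rk(P)\,e^{-t_0/t}.
\]
\end{lem}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:loc}}]
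For a unit vector $v$, let $M=\sum_kv_kT_k$. By (F3),
\[
  \|M\|_{\rm HS}^2=\int(v^\top z)\,z^\top Mz\,d\nu_t
  \le\V_{\nu_t}(z^\top Mz)^{1/2}\le2\sqrt{C_P}\,\|M\|_{\rm HS}.
\]
The third moment tensor is symmetric, so
$v^\top\sum_kT_k^2v=\|M\|_{\rm HS}^2$. Hence $I+\sum_kT_k^2\le bI$ with
$b=1+4C_P$.

Let $J=PA_t^\omega P$, $F=A_t^{\omega/2}P$ and $\tilde J=FF^\top$.
It\^o's formula gives
\[
  dJ=F^\top\Bigl(\omega\sum_kT_k\,dB_t^k+E\,dt\Bigr)F,
\]
where $E=-I$ if $\omega=1$, and $E=I+\sum_kT_k^2$ if $\omega=-1$. For an
integer $n\ge1$, the drift of $\tr J^n$ is
\[
  n\tr(\tilde J^nE)+\frac n2\sum_k\sum_{l=1}^{n-1}
  \tr\bigl(\tilde J^lT_k\tilde J^{n-l}T_k\bigr).
\]
In an eigenbasis of $\tilde J$, the arithmetic--geometric mean
inequality shows that
$\tr(\tilde J^lT_k\tilde J^{n-l}T_k)\le\tr(\tilde J^nT_k^2)$. The drift
is therefore at most $bn^2\tr J^n$. So $e^{-bn^2t}\tr J^n$ is a
nonnegative local supermartingale, and
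$\E\tr J^n\le\rk(P)\,e^{bn^2t}$.

Set $t_0=\log(4/e)/b$, and take $n=\lfloor1/(bt)\rfloor\ge1$. The
expectation in the statement is at most
\[
  4^{1-n}\,\E\tr J^n\le4\rk(P)\,(e/4)^n\le\frac{16}e\rk(P)\,e^{-t_0/t}.
  \qedhere
\]
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Aras, E., Lee, K.-Y., Pananjady, A. and Courtade, T. A. (2019). A
  family of Bayesian Cram\'er--Rao bounds, and inequalities for
  log-concave priors. \emph{IEEE International Symposium on Information
  Theory}.
\item Balasubramanian, K. and Kasiviswanathan, S. (2026). A
  dimension-free bound on the Poincar\'e constant of isotropic
  log-concave measures. arXiv:2610.07728.
\item Baptista, R., Marzouk, Y. and Zahm, O. (2022). Gradient-based data
  and parameter dimension reduction for Bayesian models: an information
  theoretic perspective. arXiv:2207.08670.
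\item Bizeul, P. and Klartag, B. (2025). Distances between non-symmetric
  convex bodies: optimal bounds up to polylog factors. Preprint.
\item Bobkov, S. and Madiman, M. (2011). The entropy per coordinate of a
  random vector is highly constrained under convexity conditions.
  \emph{IEEE Transactions on Information Theory}, 57:4940--4954.
\item Cook, R. D. and Forzani, L. (2009). Likelihood-based sufficient
  dimension reduction. \emph{Journal of the American Statistical
  Association}, 104:197--208.
\item Courtade, T. A. and Fathi, M. (2020). Stability of the
  Bakry--\'Emery theorem on $\R^n$. \emph{Journal of Functional
  Analysis}, 279:108523.
\item Cover, T. M. and Zhang, Z. (1994). On the maximum entropy of the
  sum of two dependent random variables. \emph{IEEE Transactions on
  Information Theory}, 40:1244--1246.
\item Da Veiga, S., Loubes, J.-M. and Sol\'is, M. (2011). Efficient
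  estimation of conditional covariance matrices for dimension reduction.
  arXiv:1110.3238.
\item Dubuc, S. (1977). Crit\`eres de convexit\'e et in\'egalit\'es
  int\'egrales. \emph{Annales de l'Institut Fourier}, 27:135--165.
\item Eldan, R. (2013). Thin shell implies spectral gap up to polylog
  via a stochastic localization scheme. \emph{Geometric and Functional
  Analysis}, 23:532--569.
\item Eldan, R. and Lehec, J. (2014). Bounding the norm of a log-concave
  vector via thin-shell estimates. In \emph{Geometric Aspects of
  Functional Analysis}, Lecture Notes in Mathematics 2116. Springer.
\item Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices
  of convex sets. \emph{Ars Inveniendi Analytica}. arXiv:2303.14938.
\item Klartag, B. and Lehec, J. (2025). Affirmative resolution of
  Bourgain's slicing problem using Guan's bound. \emph{Geometric and
  Functional Analysis}, 35.
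\item Li, B. and Dong, Y. (2009). Dimension reduction for
  nonelliptically distributed predictors. \emph{The Annals of
  Statistics}, 37:1272--1298.
\item Li, K.-C. (1991). Sliced inverse regression for dimension
  reduction. \emph{Journal of the American Statistical Association},
  86:316--327.
\item Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave
  functions and sampling algorithms. \emph{Random Structures and
  Algorithms}, 30:307--358.
\item Ma, Y. and Zhu, L. (2013). Efficient estimation in sufficient
  dimension reduction. \emph{The Annals of Statistics}, 41:250--268.
\item Song, Z. and Zhang, X. (2026). An $O(1)$ bound for the KLS
  constant. arXiv:2610.01447.
\item Vempala, S. (2010). Learning convex concepts from Gaussian
  distributions with PCA. \emph{IEEE Symposium on Foundations of
  Computer Science}.
\item Zahm, O., Cui, T., Law, K., Spantini, A. and Marzouk, Y. (2022).
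  Certified dimension reduction in nonlinear Bayesian inverse problems.
  \emph{Mathematics of Computation}, 91:1789--1835.
\end{list}}

\end{document}
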